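# On the Existence of Structural Hawkes Processes: Reciprocal Effects, Heavy Tails and Spiders

Claude

*Autonomous unpublished manuscript*

## Abstract

A structural Hawkes process (SHP) is defined by making the mean count of each event type affine in the past and in the counts of all other types in the same time bin. These conditions are imposed simultaneously, so it is not clear that any process satisfies them. We show that a nondegenerate SHP exists if and only if every instantaneous edge is reciprocated and the instantaneous matrix has spectral radius below one. Thus no acyclic graph with an edge is possible, while every undirected graph is. Our construction is explicit and has heavy tails, which we show to be largely unavoidable for rare events. On a large square grid, sufficiently rare events must have infinite variance. If third moments are finite and even one type has mean count below 1/2, a connected graph must be a tree with at most one branch point or a clique with pendant paths. All these graphs occur, and the constant 1/2 is sharp.

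## 1 Introduction

When events are recorded at low resolution, a cause and its effect often fall in the same bin. Qiao et al. [2023] introduced structural Hawkes processes to use such instantaneous effects. In their Definitions 1 and 2, the intensity of a type is its conditional mean given the earlier bins and *every other type in the current bin*, and this mean is affine in the counts.

Their likelihood and identifiability theorems concern a different object: a recursive Poisson model that generates the types in the order of a directed acyclic graph (DAG). For example, let $X\sim\mathrm{Pois}(\mu_X)$ and $Y\mid X\sim\mathrm{Pois}(\mu_Y+\alpha X)$. There is no edge from $Y$ to $X$, so the definition asks for $\mathbb E[X\mid Y]=\mu_X$. This fails, because $\mathrm{Cov}(X,Y)=\alpha\mu_X>0$. The theorems about the recursive model are unaffected, but the model does not supply an instance of the definition.

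The definition is worth studying as written. It needs no causal order and no distributional family, and it is the model that one assumes in regressing each count linearly on all the others. We therefore ask two questions: 1) For which parameters does an SHP exist? 2) Which instantaneous graphs remain possible when events are rare and the counts have finite second or third moments?

Section 2 reviews related work. Section 3 reduces the problem to one bin and describes our construction. Section 4 states an exact existence criterion, an obstruction to finite variance, and a classification of graphs under finite third moments. Section 5 gives examples. Complete proofs are in the supplementary material.

## 2 Related Work

Two lines of work bear on these questions.

**Causal models for event counts.** Kirchner [2016] relates Hawkes processes to integer-valued autoregressions. Work following Qiao et al. [2023] has studied identifiability under binomial thinning [Qiao et al., 2024], under Poisson thinning with general noise [Gao et al., 2026], and with latent subprocesses [Jin and Huang, 2025]. These models are generated in a causal or temporal order, so no compatibility problem arises for them.

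**Random variables with linear regressions.** Families in which each variable has a linear regression on the others go back to the harnesses of Hammersley [1967] and Williams [1973] and to Gaussian conditional autoregressions [Besag, 1974]. Our Lemma 1 is classical in this literature. Besag also observed that his auto-Poisson model cannot express positive interaction. Bryc [2001] studied stationary sequences that have quadratic conditional variances as well as linear regressions.

Kingman [1985; 1986] showed that the symmetry which finite variances impose on the coefficients can fail without them. The idea that heavy tails enlarge the set of possible coefficients is therefore his. We claim no priority for real-valued analogues of our existence theorem, which concerns nonnegative integer variables with prescribed intercepts and controlled moments.

The closest work on counts is by Lu and Sun [2025]. They classify the solutions of two parametric families of linear conditional specifications and find very few. They then show that prescribing only the conditional means allows many more. We know of no earlier necessary and sufficient condition for this mean-only problem for counts in arbitrary dimension, nor of earlier versions of Theorems 2 and 3.

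## 3 Structural Hawkes Processes

We first recall the definition and reduce it to a single bin. We then describe how solutions are built.

### 3.1 Reduction to One Bin

Let $V$ be a set of $d$ event types, and let $X_k=(X_{v,k})_{v\in V}\in\mathbb N_0^V$ be the counts in the $k$-th bin of width $\Delta$. A subscript $-v$ removes coordinate $v$.

**Definition 1** (Qiao et al. [2023], Definitions 1 and 2). Let $\mu_v\ge0$ and $\phi_{u,v}\ge0$, with $\phi_{v,v}(0)=0$. An SHP is an integrable sequence $X_1,X_2,\dots$ such that, for all $v$ and $k$,

$$
\mathbb E[X_{v,k}\mid X_1,\dots,X_{k-1},X_{-v,k}]
=\Delta\mu_v+\Delta\sum_{u\in V}\sum_{i=1}^k\phi_{u,v}((k-i)\Delta)\,X_{u,i}.
$$

The *instantaneous matrix* $A$ has entries $a_{uv}=\Delta\phi_{u,v}(0)$ and spectral radius $\rho(A)$. Its graph $G$ has an edge $u\to v$ when $a_{uv}>0$. We call $A$ *reciprocal* if $a_{uv}>0$ implies $a_{vu}>0$, and we then regard $G$ as undirected. We assume throughout that every type can be reached in $G$ from a type with $\mu_v>0$. This holds in particular if all $\mu_v$ are positive.

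**Definition 2.** For a baseline $b\in[0,\infty)^V$, put $\lambda_v(x)=b_v+\sum_u a_{uv}x_u$. A *solution* of $(A,b)$ is an integrable random vector $X\in\mathbb N_0^V$ with

$$
\mathbb E[X_v\mid X_{-v}]=\lambda_v(X)\qquad(v\in V).\tag{1}
$$

It is *nondegenerate* if $\mathbb P(X_v\ne\lambda_v(X))>0$ for every $v$.

The first bin of an SHP is a solution of $(A,\Delta\mu)$, and we call the SHP nondegenerate if this solution is. Nondegeneracy is automatic when all baselines are positive and $\sum_v\mathbb EX_v<1$, since then $\mathbb P(X=0)>0$. Given the past, each later bin is a solution with the same $A$ and with the lagged terms added to the baseline.

### 3.2 Consequences of Linear Regression

The following standard facts do not use integrality.

**Lemma 1.** *Let $\rho(A)<1$, and let an integrable real vector $X$ satisfy (1).*

*(a) For $v\notin S\subset V$, the mean $\mathbb E[X_v\mid X_S]$ is affine with nonnegative intercept. The coefficient of $X_u$ is the total $A$-weight of the walks from $u$ to $v$ that avoid $S$ after their first vertex.*

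*(b) If $X$ has a finite covariance matrix $\Sigma$ and $\tau_v=\mathbb E(X_v-\lambda_v(X))^2$, then*

$$
\Sigma=\mathrm{diag}(\tau)(I-A)^{-1},\qquad \tau_ua_{uv}=\tau_va_{vu}.\tag{2}
$$

Suppose that $A$ is reciprocal and $G$ is connected. By (a), $\mathbb E[X_v\mid X_u]$ has positive slope. Jensen's inequality then shows that if one count has a finite moment of order $p\ge1$, all of them do.

### 3.3 A Construction by Successive Repairs

Let $A$ be reciprocal, and choose $\Lambda>1$ with

$$
\Lambda a_{uv}a_{vu}\ge1\quad\text{on every edge of }G.\tag{3}
$$

Equation (1) prescribes the centre of mass on every line parallel to a coordinate axis. If an atom at $x$ lies too low in direction $v$, we can balance it with a small atom far up the same line. Define

$$
L_v(x)=\lfloor\Lambda\lambda_v(x)\rfloor+1,\qquad c_v(x)=\frac{\lambda_v(x)-x_v}{L_v(x)-\lambda_v(x)},
$$

and let $T_vx$ be $x$ with $x_v$ replaced by $L_v(x)$. The measure $\delta_x+c_v(x)\delta_{T_vx}$ is balanced in direction $v$. The new atom must in turn be repaired in the other directions.

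Repairs at nonadjacent types commute, and a second consecutive repair at the same type is not needed. We therefore index the atoms by the right-angled Coxeter group

$$
W=\langle\, V\mid v^2=1,\ \ uv=vu\text{ for nonadjacent }u,v\,\rangle .
$$

For $\omega\in W$ with a reduced (shortest) word $v_1\cdots v_n$, set $x^0=0$ and $x^j=T_{v_j}x^{j-1}$. Define

$$
x(\omega)=x^n,\qquad c(\omega)=\prod_{j=1}^nc_{v_j}(x^{j-1}),\qquad P_b\propto\sum_{\omega\in W}c(\omega)\,\delta_{x(\omega)}.\tag{4}
$$

We will show that $P_b$ is the law of a solution.

## 4 Existence

In this section we answer the two questions in turn. The first has a complete answer, which involves neither the lagged kernels nor the size of the baselines.

**Theorem 1.** *A nondegenerate SHP with given parameters exists if and only if $A$ is reciprocal and $\rho(A)<1$. In that case, if $p\ge1$ and some $\Lambda$ satisfies (3) and*

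$$
(d+\Lambda\rho(A))^p<\Lambda-1,\tag{5}
$$

*the SHP can be chosen with finite $p$-th moments in every bin. This covers some $p>1$ for every such $A$. For fixed $\phi(0)$, it covers any given $p\in[1,2)$ once $\Delta$ is small enough.*

The main point of the proof is that (3) makes all the weights in (4) nonnegative. Before a type is raised a second time, one of its neighbours has been raised so far that the type again lies below its prescribed mean.

A DAG with an edge is therefore impossible under Definition 1, although arbitrarily weak reverse edges make it possible. To describe the recursive model, the definition should condition only on the non-descendants of a type in the current bin.

We turn to the second question. By (2), finite variance requires $A$ to be symmetrizable. For Gaussian variables this condition and $\rho(A)<1$ are sufficient. For rare counts they are not.

**Theorem 2.** *Let $G$ be a connected triangle-free undirected graph with more edges than vertices, and let $C\ge1$. There is $\eta>0$ with the following property. If $A$ has graph $G$, its nonzero entries lie in $[\varepsilon,C\varepsilon]$ for some $0<\varepsilon\le\eta$, and $0<\max_vb_v\le\eta\varepsilon$, then every count in every solution of $(A,b)$ has infinite variance.*

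The proof is a counting argument. Each edge hands one unit of charge to its endpoints, according to which of the two counts is larger, and (1) prevents any vertex from receiving much more than one unit.

Both $A$ and the first baseline are proportional to $\Delta$. So on these graphs, if $\mu$ is small relative to $\phi(0)$, Theorem 2 applies at all fine resolutions, and the range $p<2$ in Theorem 1 is optimal. On large grids, weak coupling is not needed.

**Corollary 1.** *For every $a\in(0,1/4)$ there are $N_0$ and $\beta>0$ with the following property. On the $N\times N$ grid with $N\ge N_0$, all edge weights equal to $a$ and all $b_v\in(0,\beta]$, solutions exist, but every count in every solution has infinite variance.*

With a third moment we obtain a classification, for couplings of any strength.

**Definition 3.** A *spider* is a tree with at most one vertex of degree greater than two. A *clique-spider* is a complete graph on at least three vertices with at most one pendant path attached to each vertex. A reciprocal $A$ with $\rho(A)<1$ is a *spider matrix* if either

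- its graph is a spider, or
- its graph is a clique-spider, and there are positive vectors $y,z$ with $a_{uv}=y_uz_v$ for all distinct $u,v$ in the clique.

**Theorem 3.** *Let $A$ be reciprocal, with $\rho(A)<1$, $d\ge2$ and $G$ connected.*

*(a) Suppose that a solution of $(A,b)$ has finite third moments and that one count has nonzero third central moment. Then $A$ is a spider matrix. The second assumption holds whenever $0<\mathbb EX_v<1/2$ for some $v$.*

*(b) Conversely, every spider matrix is a limit of matrices $A'$ with the same graph and the following property. For some nonzero $b'\ge0$ and every $r>0$, the pair $(A',rb')$ has a nondegenerate solution with all exponential moments finite.*

*Hence a connected graph carries a solution with finite third moments and a mean in $(0,1/2)$ if and only if it is a spider or a clique-spider.*

For (a), we regard minus the logarithm of the correlation as a distance between types. Skewness satisfies $g''=g$ along geodesics, and its absolute value is minimal wherever three geodesics branch. This leaves room for only one branch point. For (b), we place a common success probability at that point and toss coins along the legs. Independent copies of the resulting vector form an SHP without lagged effects.

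## 5 Examples

**Two-variable case.** Take $a_{12}=a_{21}=1/2$, $b=(1/4,1/4)$ and $\Lambda=8$. The atoms of (4) are

$$
(0,0),\ (3,0),\ (3,15),\ (63,15),\ \dots
$$

and their mirror images. The ratios of successive weights are $1/11,\ 7/53,\ 19/221,\dots$. These give $\mathbb E[X_1\mid X_2=0]=1/4$, $\mathbb E[X_2\mid X_1=3]=7/4$ and $\mathbb E[X_1\mid X_2=15]=31/4$, as (1) requires.

**Sharpness of the constant 1/2.** Consider the zero-field Ising model with coupling $\theta>0$ on a cycle of length at least four. Its spins satisfy

$$
\mathbb E[\sigma_v\mid\sigma_{-v}]=a(\sigma_{v-1}+\sigma_{v+1}),\qquad a=\tfrac12\tanh2\theta .
$$

So $X_v=(1+\sigma_v)/2$ is a bounded solution with $b_v=1/2-a$. Its graph is neither a spider nor a clique-spider, and all its means equal $1/2$. Any smaller positive constant baseline still admits a solution by Theorem 1. By Theorem 3, every such solution has infinite third moments.

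## 6 Conclusion

We determined when the defining equations of a structural Hawkes process have a nondegenerate solution: the instantaneous effects must be reciprocal and subcritical. For rare events, finite variance already excludes large grids, and finite third moments leave exactly the spiders and clique-spiders.

Two points remain open. Theorem 2 is an obstruction only, and we do not characterize all matrices that allow finite variance. Theorem 3 is exact for graphs, but its converse covers a dense set of spider matrices and one ray of baselines for each, rather than all parameters.

## References

- J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B*, 36, 1974.
- A. Björner and F. Brenti. *Combinatorics of Coxeter Groups*. Springer, 2005.
- W. Bryc. Stationary random fields with linear regressions. *Ann. Probab.*, 29, 2001.
- P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.*, 7, 1979.
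- P. Gao, M. Cai and H. Hara. Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098, 2026.
- J. M. Hammersley. Harnesses. In *Proc. Fifth Berkeley Symposium*, vol. 3, 1967.
- S. Jin and B. Huang. Causal structure learning in Hawkes processes with complex latent confounder networks. arXiv:2508.11727, 2025.
- J. F. C. Kingman. Random variables with unsymmetrical linear regressions. *Math. Proc. Cambridge Philos. Soc.*, 98, 1985.
- J. F. C. Kingman. The construction of infinite collections of random variables with linear regressions. *Adv. Appl. Probab.*, supplement, 1986.
- M. Kirchner. Hawkes and INAR(∞) processes. *Stochastic Process. Appl.*, 126, 2016.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
- Y. Lu and W. Sun. Linear type conditional specifications for multivariate count variables. arXiv:2502.20227, 2025.
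- J. Qiao, R. Cai, S. Wu, Y. Xiang, K. Zhang and Z. Hao. Structural Hawkes processes for learning causal structure from discrete-time event sequences. In *IJCAI*, 2023.
- J. Qiao, Y. Xiang, Z. Chen, R. Cai and Z. Hao. Causal discovery from Poisson branching structural causal model using high-order cumulant with path analysis. In *AAAI*, 2024.
- D. Williams. Some basic theorems on harnesses. In *Stochastic Analysis*. Wiley, 1973.

# Supplementary Material

Section A proves Lemma 1, Section B proves Theorem 1, Section C proves Theorem 2 and Corollary 1, and Section D proves Theorem 3. We write $m=\mathbb EX$, so that (1) gives $m=b+A^\top m$.

## A Proof of Lemma 1

(a) Let $U=V\setminus S$ and $M=\mathbb E[X_U\mid X_S]$. The tower property gives

$$
M=b_U+A_{SU}^\top X_S+A_{UU}^\top M.
$$

Since $\rho(A_{UU})\le\rho(A)<1$, we can solve for $M$ by the Neumann series, which is the stated sum over walks.

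(b) The residual vector $R=(I-A^\top)(X-m)$ satisfies $\mathbb E[R_v\mid X_{-v}]=0$. Hence $\Sigma(I-A)=\mathrm{Cov}(X,R)=\mathrm{diag}(\tau)$. The second identity in (2) is the symmetry of $\mathrm{Cov}(R)=(I-A^\top)\mathrm{diag}(\tau)$. ∎

## B Proof of Theorem 1

### B.1 Necessity

Let $X$ be the first bin and $b=\Delta\mu$. Iterating $m=b+A^\top m$ gives $\sum_n(A^\top)^nb\le m$. By reachability, $\bar b=\sum_{n<d}(A^\top)^nb$ is strictly positive. Since $(A^\top)^n\bar b\to0$, we have $\rho(A)<1$.

Suppose that $a_{uv}>0=a_{vu}$. Condition on any value of the remaining counts that has positive probability. Under this conditional law there are constants $\kappa,\kappa'$ with

$$
\mathbb E[X_u\mid X_v]=\kappa,\qquad \mathbb E[X_v\mid X_u]=\kappa'+a_{uv}X_u .
$$

The counts are nonnegative, so Tonelli's theorem lets us compute $\mathbb E[X_uX_v]$ in both orders:

$$
\kappa(\kappa'+a_{uv}\kappa)=\kappa'\kappa+a_{uv}\mathbb EX_u^2 .
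$$

Thus $\mathbb EX_u^2=\kappa^2$, and $X_u=\kappa$ under the conditional law. Hence $X_u=\lambda_u(X)$ almost surely, which contradicts nondegeneracy.

### B.2 Sufficiency

Let $A$ be reciprocal, let $p$ and $\Lambda$ satisfy (3) and (5), and let $b\ge0$ be arbitrary. Write $|\omega|$ for word length. We use two facts about $W$ [Björner and Brenti, 2005, Section 1.4 and Theorem 3.3.1]:

- $|\omega v|=|\omega|\pm1$ for every generator $v$;
- any two reduced words for one element are related by swaps of consecutive letters that are nonadjacent in $G$.

*Step 1: the terms of (4) are well defined.* If $u\ne v$ are nonadjacent, then $T_v$ changes neither $x_u$ nor $\lambda_u(x)$, and conversely. So $T_uT_v=T_vT_u$, $c_u\circ T_v=c_u$ and $c_v\circ T_u=c_v$. A swap therefore preserves $x(\omega)$ and $c(\omega)$.

*Step 2: the weights are nonnegative.* We show by induction along a reduced word that $x_v\le\lambda_v(x)$ whenever $T_v$ is about to be applied to $x$. This inequality gives $c_v(x)\ge0$ and $L_v(x)>x_v$. In particular, no coordinate has decreased during the steps already treated.

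At the first occurrence of $v$ we have $x_v=0$. At a later occurrence, some neighbour $u$ has occurred since the previous $v$, because otherwise the two letters $v$ would cancel. During that interval $x_v$ was constant. The step at $u$ raised $x_u$ above $\Lambda a_{vu}x_v$, and $x_u$ has not decreased since. By (3),

$$
\lambda_v(x)\ge a_{uv}x_u\ge\Lambda a_{uv}a_{vu}x_v\ge x_v .
$$

*Step 3: summability.* Choose $r>\rho(A)$ with $\theta=(d+\Lambda r)^p/(\Lambda-1)<1$. The vector $q=\sum_{n\ge0}(A/r)^n\mathbf 1$ satisfies $q\ge\mathbf 1$ and $Aq\le rq$. Put

$$
H(x)=H_0+q\cdot x,\qquad H_0=\frac1{\Lambda r}\sum_vq_v(1+\Lambda b_v).
$$

We have $H(T_vx)\le H(x)+q_v(\Lambda\lambda_v(x)+1)$ and $\sum_vq_v\lambda_v(x)\le q\cdot b+r\,q\cdot x$. Therefore

$$
\sum_vH(T_vx)^p\le\Big(\sum_vH(T_vx)\Big)^p\le(d+\Lambda r)^pH(x)^p .
$$

Also $c_v(x)\le1/(\Lambda-1)$. Let $S_n=\sum_{|\omega|=n}c(\omega)H(x(\omega))^p$. Every element of length $n+1$ has the form $\omega v$ with $|\omega|=n$, so $S_{n+1}\le\theta S_n$. Hence $\sum_nS_n\le H_0^p/(1-\theta)$.

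The total mass in (4) is finite because $H\ge H_0>0$, and it is at least one because the identity has weight one. So $P_b$ is a probability measure, and

$$
\int\|x\|_1^p\,dP_b\le K(1+\|b\|_1)^p\tag{B.1}
$$

with $K$ independent of $b$.

*Step 4: the regressions.* Fix $v$, and partition $W$ into pairs $\{\omega,\omega v\}$ with $|\omega v|=|\omega|+1$. With $x=x(\omega)$, such a pair contributes $c(\omega)\big(\delta_x+c_v(x)\delta_{T_vx}\big)$. Its two atoms have the same $x_{-v}$, and

$$
(x_v-\lambda_v(x))+c_v(x)\big(L_v(x)-\lambda_v(x)\big)=0 .
$$

Step 3 lets us sum over the pairs. We obtain $\int(x_v-\lambda_v(x))f(x_{-v})\,dP_b=0$ for every bounded $f$, which is (1).

*Step 5: the process.* Given the earlier bins, draw $X_k$ from $P_{b^{(k)}}$, where $b^{(k)}$ is $\Delta\mu$ plus the lagged terms of Definition 1. There are countably many histories, so this defines a process. By (B.1) and induction, every bin has finite $p$-th moments. By Step 4, the process is an SHP.

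In the first bin, $m=(I-A^\top)^{-1}\Delta\mu$ is strictly positive. So for each $v$, some reduced word of positive weight contains $v$. Its prefix ending at that letter also has positive weight, and the atom of this prefix has $x_v=L_v(x)>\lambda_v(x)$. This proves nondegeneracy.

Finally, if $\rho(A)<1$, then (3) and (5) hold with $p=1$ for large $\Lambda$, and hence also for a slightly larger $p$. For fixed $\phi(0)$, take $\Lambda$ to be a sufficiently large fixed multiple of $\Delta^{-2}$. Then (3) holds, and the left side of (5) is $O(\Delta^{-p})$, which is $o(\Lambda)$ for $p<2$. ∎

## C Proof of Theorem 2 and Corollary 1

### C.1 Proof of Theorem 2

Constants in $O(\cdot)$ depend only on $G$ and $C$, and $\eta$ is small enough that $\rho(A)<1$. Suppose that one count has finite variance. Then all counts do.

*Step 1: second moments.* We have $(I-A)^{-1}=I+A+O(\varepsilon^2)$ and $m_v=O(\eta\varepsilon)$. By (2) and connectedness, every $\tau_v$ is within a constant factor of $\tau_*=\min_v\tau_v$. Integrality gives $\Sigma_{vv}\ge m_v(1-m_v)$, so $m_v=O(\tau_*)$. In particular $\tau_*>0$, and $m_um_v=O(\eta\varepsilon\tau_*)$. Now (2) yields, for all $u$ and $v$,

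$$
\mathbb E[X_uX_v]=\tau_u\big(\mathbf 1\{u=v\}+a_{uv}\big)+O(\eta\varepsilon\tau_*).\tag{C.1}
$$

For adjacent $v,w$, define

$$
\pi_{vw}=\frac{\mathbb E[X_vX_w\mathbf 1\{X_w\le X_v\}]}{\mathbb E[X_vX_w]}.
$$

Then $\pi_{vw}+\pi_{wv}\ge1$. Writing $N(v)$ for the set of neighbours of $v$, we will prove

$$
\sum_{w\in N(v)}\pi_{vw}\le1+O(\eta).\tag{C.2}
$$

Summing (C.2) over $v$ bounds the number of edges by $d(1+O(\eta))$, which is a contradiction for small $\eta$.

*Step 2: a change of measure.* Fix $v$. On $\{X_v>0\}$ we have $\lambda_w(X)\ge a_{vw}X_v>0$ for all $w\in N(v)$. Define a measure $Q$ by

$$
dQ=X_v^2\prod_{w\in N(v)}\frac{X_w}{\lambda_w(X)}\,d\mathbb P .
$$

Here and below, integrands containing such ratios are zero on $\{X_v=0\}$. Since $G$ has no triangle, the count $X_w$ appears in only one factor of the product. By (1), that factor integrates to one whenever the event being measured does not involve $X_w$. In particular, $Q$ has total mass $\mathbb EX_v^2$. Let $B_w=\{X_w\le X_v\}$.

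*Step 3: the events $B_w$ are nearly disjoint.* Let $w\ne w'$ be neighbours of $v$, and put $Z=\min(X_w,X_{w'})$. On $B_w\cap B_{w'}$ we have $X_wX_{w'}\le X_vZ$. Integrating out the other factors and then using (1) at $v$ gives

$$
a_{vw}a_{vw'}\,Q(B_w\cap B_{w'})\le\mathbb E[X_vZ]=b_v\mathbb EZ+\sum_{u\in N(v)}a_{uv}\mathbb E[X_uZ].
$$

By integrality, $Z\le X_wX_{w'}$. Also $X_uZ\le X_uX_{w''}$ for any $w''\in\{w,w'\}\setminus\{u\}$. Distinct neighbours of $v$ are nonadjacent, so by (C.1) every expectation on the right is $O(\eta\varepsilon\tau_*)$. The coefficients on the right are $O(\varepsilon)$, and hence $Q(B_w\cap B_{w'})=O(\eta\tau_*)$. Bonferroni's inequality gives

$$
\sum_{w\in N(v)}Q(B_w)\le\mathbb EX_v^2+O(\eta\tau_*)=\tau_v(1+O(\eta)).\tag{C.3}
$$

*Step 4: comparison with $\pi_{vw}$.* We have

$$
\mathbb E[X_vX_w\mathbf 1_{B_w}]-a_{vw}Q(B_w)
=\mathbb E\Big[X_vX_w\Big(1-\frac{a_{vw}X_v}{\lambda_w(X)}\Big)\mathbf 1_{B_w}\Big].
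$$

The expression multiplying the indicator is nonnegative. Dropping the indicator bounds the right side by $\mathbb E[X_vX_w]-a_{vw}\mathbb EX_v^2$, which is $O(\eta\varepsilon\tau_*)$ by (C.1). Dividing by $\mathbb E[X_vX_w]=a_{vw}\tau_v(1+O(\eta))$ gives

$$
\pi_{vw}\le Q(B_w)/\tau_v+O(\eta).
$$

Together with (C.3), this proves (C.2). ∎

### C.2 Proof of Corollary 1

Solutions exist by Theorem 1, since $\rho(A)\le4a<1$. Suppose that one has finite variances.

Let $G_0$ be the $2\times3$ grid, which has six vertices, seven edges and no triangle. For $n\ge2$ and $N\ge2n+1$, the $N\times N$ grid has an induced subgraph $G_n$ obtained from $G_0$ by replacing each edge with a path of length $n$.

All means are at most $\beta/(1-4a)$. So if $\beta$ is small in terms of $a$ and $n$, then with positive probability all outside neighbours of $G_n$ have count zero. Conditionally on this event, the counts on $G_n$ form a solution on $G_n$ with the same weights and baselines and with finite variances.

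Let $S$ be the six original vertices. Consider a path from $v\in S$ to $u\in S$, and let $w$ be its vertex next to $v$. Lemma 1(a) gives

$$
\mathbb E[X_w\mid X_S]=\kappa X_v+\kappa'X_u+\kappa''.
$$

Here $\kappa$ and $\kappa'$ are the same for all paths, and counting walks gives

$$
0<\kappa\le\frac a{1-2a}<\frac12,\qquad 0<\kappa'\le\frac{(2a)^{n-1}}{1-2a},\qquad 0\le\kappa''\le\frac{\beta}{1-2a}.
$$

Take the conditional expectation of (1) at $v$ given $X_{S\setminus\{v\}}$, and substitute these formulas. This shows that $X_S$ is a solution on $G_0$. The weights of the edges into $v$ equal

$$
\frac{a\kappa'}{1-a\kappa\deg_{G_0}(v)}\in[a\kappa',\,2a\kappa'],
$$

and the baselines are positive and $O(\beta)$. Let $\eta$ be the constant of Theorem 2 for $G_0$ and $C=2$. Choose $n$ with $\varepsilon=a\kappa'\le\eta$, and then choose $\beta$ small. This contradicts Theorem 2. ∎

## D Proof of Theorem 3

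### D.1 Spider Matrices and Star Metrics

A *star* is a finite union of half-lines, called legs, glued at a common origin, called the hub. Points at heights $h$ and $h'$ are at distance $|h-h'|$ on the same leg and $h+h'$ on different legs.

For a positive definite $\Sigma$ with inverse $J$, let $A(\Sigma)$ be the matrix of least-squares coefficients, $a_{uv}=-J_{uv}/J_{vv}$ for $u\ne v$. A vector that satisfies (1) and has covariance $\Sigma$ has $A=A(\Sigma)$.

**Lemma 2.** *The spider matrices are exactly the matrices $A(\Sigma)$ with $\Sigma_{uv}=\sigma_u\sigma_ve^{-D(u,v)}$, where $\sigma_v>0$ and $D$ is the distance between distinct points of a star. The graph depends only on the ordered list of types on each leg and on which type, if any, occupies the hub.*

*Proof.* We use the Gaussian Markov property on trees [Lauritzen, 1996] in the following form. A correlation matrix is positive definite, with an inverse whose off-diagonal entries are negative on the edges of a tree and zero elsewhere, if and only if its entries are the products along paths of edge correlations in $(0,1)$.

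Given points on a star, add the hub if it is unoccupied. Joining consecutive points gives a spider, and the fact above identifies it as the graph of the inverse covariance. Removing an added hub takes a Schur complement. This subtracts $y_uy_v$ from the entries indexed by the hub's neighbours, for some positive $y$. With at most two neighbours the resulting graph is a path. Otherwise it is a clique-spider with $a_{uv}=y_uy_v/J_{vv}$ on the clique. In all cases $A\ge0$, and $I-A$ is similar to a positive definite matrix, so $\rho(A)<1$ by the Perron–Frobenius theorem.

Conversely, a spider matrix satisfies $\tau_ua_{uv}=\tau_va_{vu}$ for some positive $\tau$. Indeed, take $\tau_v=z_v/y_v$ on the clique if there is one, and extend along the tree edges. Then $J=(I-A)\,\mathrm{diag}(\tau)^{-1}$ is symmetric, it is positive definite because $\rho(A)<1$, and $A=A(J^{-1})$. If the graph is a spider, the fact above applies directly.

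In the clique case, $J_{uv}=-y_uy_v$ for distinct clique vertices. Extend $y$ by zero. Then $J$ is a Schur complement of the positive definite matrix

$$
\begin{pmatrix}1&-y^\top\\-y&J+yy^\top\end{pmatrix},
$$

whose graph is a spider, and the fact applies to this matrix. Finally, a spider with positive edge lengths embeds isometrically in a star. ∎

### D.2 Proof of Part (a)

*Step 1: rare counts are skewed.* Suppose that $0<m_v<1/2$. The polynomial $(x-m_v)^3$ exceeds its linear interpolant at $0$ and $1$ by $x(x-1)(x+1-3m_v)$, which is nonnegative on $\mathbb N_0$. Hence

$$
\mathbb E(X_v-m_v)^3\ge m_v(1-m_v)(1-2m_v)>0 .
$$

From now on we assume only that some third central moment is nonzero. Then $\Sigma\ne0$. By (2) and connectedness, all $\tau_v$ are positive, and $\Sigma$ is positive definite with positive entries. Let $Y_v$ be the standardized counts, and write

$$
\gamma_v=\mathbb EY_v^3,\qquad \mathbb E[Y_uY_v]=e^{-D(u,v)}.
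$$

Then $\gamma\ne0$, and $0<D(u,v)<\infty$ for $u\ne v$. By Lemma 2, it suffices to embed $D$ in a star. We may assume $d\ge3$.

*Step 2: triples.* For three types $1,2,3$, define $t_1,t_2,t_3$ by $D(i,j)=t_i+t_j$. By Lemma 1(a), conditional means coincide with least-squares projections, so

$$
\mathbb E[Y_3\mid Y_1,Y_2]=e^{-t_3}\,\frac{Y_1\sinh t_2+Y_2\sinh t_1}{\sinh(t_1+t_2)} .
$$

The coefficients are nonnegative by the same lemma. By symmetry all $t_i\ge0$, so $D$ is a metric.

Multiply the last display by $Y_1Y_2$ and use $\mathbb E[Y_i^2Y_j]=e^{-D(i,j)}\gamma_i$. With $\Gamma=e^{t_1+t_2+t_3}\mathbb E[Y_1Y_2Y_3]$, we obtain, for each of the three pairs,

$$
\Gamma\sinh(t_i+t_j)=\gamma_i\sinh t_j+\gamma_j\sinh t_i .\tag{D.1}
$$

There are two kinds of triples.

- **Branching:** all $t_i>0$. By (D.1), any two of the three numbers $(\gamma_i-\Gamma\cosh t_i)/\sinh t_i$ sum to zero. Hence $\gamma_i=\Gamma\cosh t_i$ for $i=1,2,3$.
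- **Collinear:** exactly one $t_i$ vanishes, say $t_3$. The pair $(1,3)$ gives $\Gamma=\gamma_3$. Place the types $1,3,2$ at $-t_1,0,t_2$ on the real line. The pair $(1,2)$ then says that their skewnesses are the values of a single solution of $g''=g$.

In both cases, if two of the skewnesses vanish then so does the third. Since $\gamma\neq0$, at most one type has zero skewness.

*Step 3: a conserved quantity.* For $u\ne v$, let $g$ be the unique solution of $g''=g$ with $g(0)=\gamma_u$ and $g(D(u,v))=\gamma_v$. Let $\mathcal E_{uv}$ be the constant value of $g^2-(g')^2$.

In a branching triple, all three pairs have $\mathcal E_{uv}=\Gamma^2$. In a collinear triple, the three pairs share one function $g$ up to translation and reflection, so their values agree too. Any two pairs are linked by a chain of overlapping pairs. Therefore $\mathcal E_{uv}$ has a common value $\mathcal E$.

*Step 4: some triple is branching.* Then $\mathcal E>0$, because $\Gamma\ne0$ for that triple. Every solution of $g''=g$ with $g^2-(g')^2=\mathcal E$ is a translate of $\pm\sqrt{\mathcal E}\cosh$. So we may define $h_v\ge0$ by $|\gamma_v|=\sqrt{\mathcal E}\cosh h_v$.

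In every branching triple, $t_i=h_i$. Every collinear triple embeds in the line at points $x_i$ with $|x_i|=h_i$. Thus for all pairs,

$$
D(u,v)\in\{h_u+h_v,\ |h_u-h_v|\}.
$$

Among the types with $h_v>0$, call $u$ and $v$ related if $D(u,v)=|h_u-h_v|$. A branching triple contains no related pair. In a collinear triple, two types are related exactly when their coordinates have the same sign. So the relation is transitive.

Use its classes as legs, and place each type at height $h_v$. A type with $h_v=0$ goes at the hub. This is an isometric embedding in a star.

*Step 5: every triple is collinear.* Choose $u,w$ at maximal distance. Every other type $v$ then lies between them. We claim that $v\mapsto D(u,v)$ is an isometry into the line.

If it fails for a pair $v,v'$, then $u$ lies between $v$ and $v'$, and so does $w$. Each of these four types then lies strictly between two of the others. In a collinear triple with middle point $3$, equation (D.1) gives

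$$
|\gamma_3|\le\frac{\sinh t_1+\sinh t_2}{\sinh(t_1+t_2)}\max(|\gamma_1|,|\gamma_2|),
$$

and the fraction is less than one. Applying this at the type with the largest $|\gamma|$ among the four shows that all four skewnesses vanish. This contradicts Step 2. Since a line is a star, the proof of (a) is complete. ∎

### D.3 Proof of Part (b)

The construction uses the linear posterior mean of the beta–binomial model, a classical case of the conjugacy studied by Diaconis and Ylvisaker [1979].

*Step 1: the parameters.* Represent the given spider matrix as in Lemma 2, with heights $h_v$ and scales $\sigma_v$. Let $o$ be the type at the hub, adding one if necessary. Choose positive integers $s$ and $n_v$, for $v\ne o$, such that

$$
h_v'=\tfrac12\log(1+s/n_v)
$$

is as close to $h_v$ as desired and the order on each leg is preserved. Then $n_v$ decreases away from the hub. Let $n$ be the sum of $n_v$ over the neighbours of $o$.

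There is a probability measure $\pi$ on finitely many rational points of $(0,1)$ whose first $n$ moments are those of the density $s(1-\xi)^{s-1}$. Indeed, no nonzero nonnegative polynomial on $[0,1]$ has integral zero against this density. So its moment vector is interior to the convex hull of the curve $(\xi,\dots,\xi^n)$. The convex hull of the rational points of the curve has the same closure, and therefore the same interior.

*Step 2: a jump measure.* Define a finite measure $\nu$ with finite support as follows. Weight $x_o=\xi$ by $\xi^{-1}\pi(d\xi)$. Given $\xi$, toss independent coins with success probability $\xi$ on each leg. Let $x_v$ be the number of successes in the first $n_v$ tosses on the leg of $v$.

We claim that there are linear forms $\ell_v(x)=x_v-\sum_{u\ne v}\tilde a_{uv}x_u$ and constants $\tilde b_v\ge0$ such that, for every $f$,

$$
\int\ell_v(x)f(x_{-v})\,\nu(dx)=\tilde b_vf(0).\tag{D.2}
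$$

Let $v\ne o$, and let $u$ be its neighbour towards the hub. Let $x^-$ and $n^-$ be the count and the number of tosses of its outward neighbour, both zero if there is none. By exchangeability and independence of the tosses, the conditional mean of $x_v$ given $x_{-v}$ is

$$
x^-+\frac{n_v-n^-}{n_u-n^-}(x_u-x^-)\quad\text{if }u\ne o,\qquad\qquad x^-+(n_v-n^-)\,x_o\quad\text{if }u=o.
$$

This gives (D.2) with $\tilde b_v=0$.

For $v=o$, let $j$ be the sum of the counts at the neighbours of $o$, and take $\ell_o(x)=x_o-j/(n+s)$. Given $\xi$, a configuration $x_{-o}$ has probability proportional to $\xi^j(1-\xi)^{n-j}$. For $j\ge1$, moment matching gives

$$
\int\Big(\xi-\frac j{n+s}\Big)\xi^{j-1}(1-\xi)^{n-j}\,\pi(d\xi)=0,
$$

because the $\mathrm{Beta}(j,\,n-j+s)$ law has mean $j/(n+s)$. For $j=0$ we have $x_{-o}=0$, and the integral equals $s/(n+s)$. This proves (D.2) with $\tilde b_o=s/(n+s)$.

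*Step 3: compounding.* Let $Z$ be the sum of the points of a Poisson process with intensity $r\nu$. All its exponential moments are finite. The Mecke formula [Last and Penrose, 2017, Theorem 4.1] and (D.2) give, for bounded $f$,

$$
\mathbb E[\ell_v(Z)f(Z_{-v})]=r\,\mathbb E\int\ell_v(x)f(Z_{-v}+x_{-v})\,\nu(dx)=r\tilde b_v\,\mathbb Ef(Z_{-v}).
$$

So $Z$ satisfies (1) with parameters $(\tilde A,r\tilde b)$.

Its covariance is $r\int xx^\top d\nu$. We have $\int\xi\,d\nu=1$ and $\int\xi^2d\nu=1/(s+1)$. So, up to the common factor $r/(s+1)$, the covariances for $u,v\ne o$ are

$$
\Sigma_{oo}=1,\qquad\Sigma_{ov}=n_v,\qquad\Sigma_{uv}=n_un_v+s\min(n_u,n_v)\,\mathbf 1\{u,v\text{ on the same leg}\}.
$$

The correlations are therefore $e^{-D'}$, where $D'$ is the star distance for the heights $h'_v$. By Lemma 2, $\tilde A\ge0$ and $\rho(\tilde A)<1$.

*Step 4: the counts.* If $o$ was added, delete that coordinate. By Lemma 1(a), the regressions remain affine with nonnegative intercepts.

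Multiply each remaining coordinate by a positive integer that does not depend on $r$. If $o$ remains, choose its multiplier to clear the denominators of the support of $\pi$. These integers can be chosen so that the ratios of the standard deviations approximate the ratios $\sigma_u/\sigma_v$ as closely as desired.

The resulting vector takes values in $\mathbb N_0^V$ and has positive definite covariance, so it is a nondegenerate solution. Its matrix $A'$ does not depend on $r$. By Lemma 2, $A'$ has the same graph as $A$, and by continuity of $A(\Sigma)$ it is arbitrarily close to $A$. The mean vector is nonzero and proportional to $r$, so the baseline is $rb'$ for some nonzero $b'\ge0$.

For small $r$, all the means lie in $(0,1/2)$. Every spider and clique-spider is the graph of a spider matrix, for example with small equal weights. Together with (a), this proves the last assertion of the theorem. ∎
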